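# Sharp Asymptotics for the Spline Estimator of Mean Residual Life

Claude

*Autonomous unpublished manuscript*

**Abstract**

Na, Kim and Park (1999) built a smooth estimator of mean residual life from a piecewise linear failure rate and obtained its weak convergence on a fixed interval. We sharpen this result in three ways, assuming throughout a continuous life distribution with finite variance. First, with the empirical survival function as weight, the convergence holds up to the largest observation. Second, under the Csörgő–Révész regularity condition, we give a necessary and sufficient condition for the estimator to be equivalent to the empirical one, on the scale of its standard deviation, up to an age that moves into the tail. With an additional uniform integrability assumption, the same condition characterizes asymptotic normality at that age. Third, for absolutely continuous distributions and at ages where the distribution function has a finite positive derivative, we find the non-Gaussian second-order limit and the exact $n^{-2}$ term in the difference of the two mean squared errors. The gain from smoothing is governed by the universal constant $11/10-\pi^2/15$, and it can become a loss when the support does not start at zero.

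## 1. Introduction

Let $X$ be a lifetime with continuous distribution function $F$, $F(0)=0$. Put $S=1-F$ and $T_F=\sup\{x:S(x)>0\}$. For $0\le x<T_F$, the mean residual life (MRL) and the residual variance are

$$e(x)=E(X-x\mid X>x)=\frac1{S(x)}\int_x^\infty S(u)\,du,\qquad \sigma^2(x)=\operatorname{Var}(X\mid X>x).$$

Decisions on replacement, prognosis and insurance often depend on $e(x)$ at advanced ages, where few observations remain.

Given a sample $X_1,\dots,X_n$, let $N(x)$ be the number of observations exceeding $x$. The empirical estimator $e_n(x)$ is the average of their excesses over $x$. Yang (1978) proved its weak convergence on a fixed interval. Hall and Wellner (2017, an updated report of 1979) treated expanding intervals in weighted metrics. Csörgő and Zitikis (1996) obtained weighted approximations on the whole half-line. Smooth estimators with a tuning parameter were studied by Chaubey and Sen (1999, 2008) and by Abdous and Berred (2005).

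Na, Kim and Park (1999) proposed a smooth estimator $\hat e$ without a tuning parameter. It is based on the spline survival estimator of Klotz (1982); see also Klotz and Yu (1986). Their main result, Theorem 2.2 of that paper, is the weak convergence of $\sqrt n(\hat e-e)$ on $[0,T]$ for fixed $T<T_F$. It is proved by showing that $\hat e-e_n=o_p(n^{-1/2})$ there. Their simulations also suggest that $\hat e$ has a smaller mean squared error (MSE) than $e_n$, which a first-order equivalence cannot explain.

In this paper we determine how far the Gaussian limit extends and what smoothing gains. Theorem 2.1 gives $\hat e$ a whole-line limit theorem of the kind known for $e_n$. Theorem 2.2 shows that, on the standardized scale, $\hat e$ can break down at ages where $e_n$ is still asymptotically normal, and it locates the boundary exactly for regular $F$. Theorem 2.3 gives the exact second-order risk difference for absolutely continuous $F$, with no continuity assumption on the density. We know of no earlier version of the last two results. The closest precedent for Theorem 2.3 is the improvement of the empirical distribution function by interpolation between order statistics, due to Read (1972) and studied further by Blanke and Bosq (2018).

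Section 2 states the results and Section 3 proves them. Section 4 gives examples and a comparison with the published simulations.

## 2. The Estimator and Its Asymptotic Properties

Let $0=X_{(0)}<X_{(1)}<\dots<X_{(n)}$ be the order statistics. Let $B_j$ be the continuous piecewise linear function on $[0,X_{(n)}]$ that equals $1$ at $X_{(j)}$ and $0$ at the other knots. The estimator of Na, Kim and Park is defined by

$$\hat\Lambda(x)=\sum_{j=1}^n\frac{\int_0^xB_j(u)\,du}{\sum_{i=1}^n\int_0^{X_i}B_j(u)\,du},\qquad \hat S=\exp(-\hat\Lambda),\qquad \hat e(x)=\frac{\bar X-\int_0^x\hat S(u)\,du}{\hat S(x)}.$$

All MRL estimators are set to $0$ for $x\ge X_{(n)}$. Let $Q$ be the quantile function of $F$, and put

$$a=Q(0+),\qquad m(x)=x+e(x),\qquad U(x)=S(x)\sigma^2(x).$$

The function $U(x)=\min_cE\{(X-c)^2;X>x\}$ is nonincreasing. We use the following assumptions.

**A1.** $F$ is continuous and $EX^2<\infty$.

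**A2.** $F$ is absolutely continuous.

**A3.** $Q$ is twice continuously differentiable on $(0,1)$, $Q'>0$, and $u(1-u)|Q''(u)|\le KQ'(u)$ for some constant $K$.

**A4.** The variables $(X-m(x))^2/\sigma^2(x)$, under the laws $P(\cdot\mid X>x)$, $0\le x<T_F$, are uniformly integrable.

A3 is the condition of Csörgő and Révész (1978). A4 is a Lindeberg condition.

**THEOREM 2.1** (i) For every sample of distinct positive values and all $0\le x<X_{(n)}$,

$$N(x)\,|\hat e(x)-e_n(x)|\le48\{x+e_n(x)\}\le48X_{(n)}.\tag{2.1}$$

(ii) Under A1, the process $n^{-1/2}N(x)\{\hat e(x)-e(x)\}$ converges weakly in $\ell^\infty[0,T_F)$ to $\mathbb B(U(x))$, where $\mathbb B$ is a standard Brownian motion.

On $[0,T]$ with $T<T_F$, part (i) improves the earlier remainder $o_p(n^{-1/2})$ to $O(n^{-1})$ almost surely. Dividing by $N(x)/n$ in (ii) recovers the earlier theorem, with covariance $\sigma^2(y)/S(x)$ for $x\le y$. That theorem is stated with a finite mean only. A finite variance is in fact necessary, because $\hat e(0)=\bar X$.

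Next let $x_n$ satisfy $S(x_n)\to0$ and $r_n=nS(x_n)\to\infty$. Define

$$s_n^2=r_n\sigma^2(x_n),\qquad b_n=Q(1/n),\qquad v_n^2=\frac1n\int_0^{x_n}\frac{e^2}{S^2}\,dF.$$

**THEOREM 2.2** Under A1 and A3 the following are equivalent.

(a) $(b_n+v_n)/s_n\to0$.

(b) $\displaystyle\sup_{0\le x\le x_n}\frac{\sqrt{nS(x)}}{\sigma(x)}\,|\hat e(x)-e_n(x)|\xrightarrow{p}0$.

(c) $\sqrt{r_n}\,\{\hat e(x_n)-e_n(x_n)\}/\sigma(x_n)\xrightarrow{p}0$.

If A4 also holds, they are equivalent to

(d) $\sqrt{r_n}\,\{\hat e(x_n)-e(x_n)\}/\sigma(x_n)\xrightarrow{d}N(0,1)$.

Under A1 and A4, the empirical estimator satisfies (d) for every such sequence $x_n$. Condition (a) is therefore the exact price of smoothing in the tail.

For the second-order result, let $Z_1,\dots,Z_4$ be independent standard exponential variables, and put

$$W=\frac1{Z_2+Z_3}\left(\frac{Z_2^2}{Z_2+Z_3+Z_4}-\frac{Z_3^2}{Z_1+Z_2+Z_3}\right),\qquad \kappa=\frac{11}{10}-\frac{\pi^2}{15}=0.4420\ldots$$

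**THEOREM 2.3** Assume A1 and A2, and fix $x$ such that $F'(x)$ exists and $0<F'(x)<\infty$. Then

$$n\{\hat e(x)-e_n(x)\}\xrightarrow{d}\frac{e(x)W+a/3}{S(x)},\tag{2.2}$$

and

$$n^2\Big[E\{e_n(x)-e(x)\}^2-E\{\hat e(x)-e(x)\}^2\Big]\longrightarrow\frac{\kappa e^2(x)-a^2/9}{S^2(x)}.\tag{2.3}$$

The condition on $x$ holds $F$-almost everywhere. By (2.2), the rate $n^{-1}$ is exact. By (2.3), $\hat e(x)$ has the smaller MSE for large $n$ if $a<3\sqrt\kappa\,e(x)$, and in particular if $a=0$. It has the larger MSE if $a>3\sqrt\kappa\,e(x)$. A simple correction removes this loss.

**COROLLARY 2.4** Let $\hat e^*(x)=\hat e(x)-X_{(1)}/\{3n\hat S(x)\}$ for $x<X_{(n)}$. Theorem 2.2 holds for $\hat e^*$ with $b_n$ replaced by $0$, and Theorem 2.3 holds with $a$ replaced by $0$. Thus, under A1 and A2, for $F$-almost every $x$, $\hat e^*(x)$ has strictly smaller MSE than $e_n(x)$ for all large $n$.

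## 3. Proof of Theorems

The letters $c$ and $C$ denote positive constants that do not depend on $n$. Put $D_j=X_{(j)}-X_{(j-1)}$, $D_{n+1}=0$, and

$$L_j=(n-j+1)D_j+(n-j)D_{j+1},\qquad w_j=\frac{D_j}{D_j+D_{j+1}}.$$

For $0\le k\le n-1$ define

$$M_k=\sum_{j=1}^k\Big(\frac1{n-j+w_j}-\ell_j\Big),\qquad \ell_j=\int_0^1\frac{dw}{n-j+w}=\log\frac{n-j+1}{n-j}.$$

When $X_{(k)}\le x<X_{(k+1)}$, we write $N=N(x)=n-k$, $M(x)=M_k$, $D(x)=D_{k+1}$ and $t=(x-X_{(k)})/D_{k+1}$. We also set

$$\Delta(x)=\hat\Lambda(x)+\log\frac Nn,\qquad \alpha(x)=N\{\exp(\Delta(x))-1\},\qquad H(x)=\int_0^x\{N(u)-n\hat S(u)\}\,du.$$

The first lemma is deterministic.

**LEMMA 3.1** For $x<X_{(n)}$,

$$\Delta(x)=M(x)+\rho(x),\qquad \rho(x)=D_{k+1}\Big(\frac{t^2}{L_{k+1}}-\frac{(1-t)^2}{L_k}\Big),\tag{3.1}$$

where the term containing $L_k$ is omitted if $k=0$. We have $|M(x)|\le1/N$, $|\rho(x)|\le1/N$ and $|\alpha(x)|\le6.4$, and $H$ is Lipschitz with constant $6.4$. Moreover,

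$$N\{\hat e(x)-e_n(x)\}=\alpha(x)e_n(x)+\exp(\Delta(x))H(x),\tag{3.2}$$

$$\Big|H(x)-\frac{X_{(1)}}3-\int_0^xN(u)M(u)\,du\Big|\le C\Big(D(x)+\int_0^x\frac{du}{N(u)}\Big).\tag{3.3}$$

**PROOF** The $j$th denominator in $\hat\Lambda$ equals $L_j/2$. The $j$th summand therefore has total mass $(D_j+D_{j+1})/L_j=1/(n-j+w_j)$. Integrating the two functions $B_k$ and $B_{k+1}$ that are active at $x$, and using $\sum_{j\le k}\ell_j=\log(n/N)$, gives (3.1).

Both $1/(n-j+w_j)$ and $\ell_j$ lie between $1/(n-j+1)$ and $1/(n-j)$. Telescoping gives $|M_k|\le1/N$. Both $L_k$ and $L_{k+1}$ are at least $ND_{k+1}$, so $|\rho|\le1/N$. Hence $|\Delta|\le2/N$ and

$$N|\exp(\pm\Delta)-1|\le\exp(2)-1<6.4.$$

Since $n\hat S=N\exp(-\Delta)$, this bounds $\alpha$ and the integrand of $H$. The identity

$$n\bar X-n\int_0^x\hat S(u)\,du=N(x)e_n(x)+H(x)$$

gives (3.2).

The integrand of $H$ equals $NM+N\rho+O(1/N)$. For (3.3) it remains to evaluate $\int_0^xN\rho$. The case $k=0$ is immediate, since then $D(x)=X_{(1)}$. For $k\ge1$ we use the algebraic identity

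$$\frac{(n-j+1)D_j^2-(n-j)D_{j+1}^2}{L_j}=D_j-D_{j+1}+\frac{D_jD_{j+1}}{L_j}.$$

It yields

$$\begin{aligned}3\int_0^{X_{(k)}}N\rho\,du&=\sum_{j=1}^k\frac{(n-j+1)D_j^2}{L_j}-\sum_{j=1}^{k-1}\frac{(n-j)D_{j+1}^2}{L_j}\\&=D_1-D_{k+1}+\frac{(n-k)D_{k+1}^2}{L_k}+\sum_{j=1}^k\frac{D_jD_{j+1}}{L_j}.\end{aligned}$$

The third term is at most $D_{k+1}$. The last sum is at most $\sum_{j\le k}D_j/(n-j)\le2\int_0^xdu/N(u)$. Finally, $|\int_{X_{(k)}}^xN\rho\,du|\le D_{k+1}$. □

We now compare $M_k$ with its analogue for uniform spacings. Let $u_j=F(X_{(j)})$, $u_0=0$, $u_{n+1}=1$, and

$$w_j^0=\frac{u_j-u_{j-1}}{u_{j+1}-u_{j-1}},\qquad \xi_j=\frac1{n-j+w_j^0}-\ell_j,\qquad M_k^0=\sum_{j=1}^k\xi_j.$$

The $w_j^0$ have the joint law of $Z_j/(Z_j+Z_{j+1})$, where the $Z_j$ are independent standard exponentials. Each $w_j^0$ is uniform on $(0,1)$, so $E\xi_j=0$. The $\xi_j$ with odd indices are independent, and so are those with even indices. We apply inequalities for independent sums to these two groups separately. Note that $|\xi_j|\le(n-j)^{-2}$, that $|M_k^0|\le1/(n-k)$, and that

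$$|M_k-M_k^0|\le\sum_{j\le k}\frac{|w_j-w_j^0|}{(n-j)^2}.\tag{3.4}$$

**LEMMA 3.2** Under A2, $\sup_{u\le x}N(u)|M(u)|\xrightarrow{p}0$ for each fixed $x<T_F$.

**PROOF** It suffices to consider $k\le(1-\varepsilon)n$ for fixed $\varepsilon>0$. On this range, Doob's inequality gives $\max_k|M_k^0|=O_p(n^{-3/2})$. By (3.4), it remains to show that

$$\frac1n\sum_{j<n}E|w_j-w_j^0|=E\{|w_J-w_J^0|;\,J<n\}\to0,$$

where $J$ is the rank of $X_1$.

For $F$-almost every $y$ we have $0<F'(y)<\infty$. Given $X_1=y$ with this property, the two neighbours of $y$ in the sample converge to $y$ almost surely. Hence $(u_J-u_{J-1})/D_J$ and $(u_{J+1}-u_J)/D_{J+1}$ both tend to $F'(y)$, and so $w_J-w_J^0\to0$. Dominated convergence completes the proof. □

The tail requires a finer expansion. Define

$$V_n(x)=\sum_{1\le j\le nF(x)}(n-j)\,e(Q(j/n))\,\xi_j.$$

**LEMMA 3.3** Under A1 and A3, uniformly in $0\le x\le x_n$, we have $N(x)/\{nS(x)\}\xrightarrow{p}1$, $e_n(x)=O_p(\sigma(x))$, and

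$$H(x)=X_{(1)}/3+V_n(x)+o_p(v_n)+O_p(\sigma(x)).\tag{3.5}$$

**PROOF** *Step 1: the counting process.* The process $N(x)/\{nS(x)\}$ is a nonnegative martingale with mean $1$ and variance at most $1/\{nS(x)\}$. Its supremum is therefore $O_p(1)$. Apply Doob's $L^2$ inequality on the blocks $2^i\le nS(x)\le2^{i+1}$ and sum over $i$. This gives

$$\sup_{x:\,nS(x)\ge1}\frac{|N(x)-nS(x)|}{\{nS(x)\}^{0.6}}=O_p(1).\tag{3.6}$$

Thus $N/(nS)\to1$ in probability, uniformly on $\{x:nS(x)\ge r_n/4\}$. It follows that

$$e_n(x)=\frac1{N(x)}\int_x^\infty N(u)\,du=O_p(e(x))$$

uniformly for $x\le x_n$.

*Step 2: local scales.* Let $p=S(x)\le1/2$. By A3, $Q'$ varies by a bounded factor on $[1-3p/2,\,1-p/4]$. By Chebyshev's inequality, the conditional interquartile range $Q(1-p/4)-Q(1-3p/4)$ is at most $4\sigma(x)$. Therefore

$$Q(1-p/4)-Q(1-3p/2)\le C\sigma(x).\tag{3.7}$$

The conditional median $Q(1-p/2)$ is within $\sigma(x)$ of $m(x)$, so $e(x)\le C\sigma(x)$.

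By Step 1, with probability tending to one, both $(Q(1-3p/2),x]$ and $(x,Q(1-p/4)]$ contain at least two observations, simultaneously for all $Q(1/2)\le x\le x_n$. Then $D(x)\le C\sigma(x)$ by (3.7).

For $x\le Q(1/2)$, we have $\sigma^2(x)\ge U(Q(1/2))>0$ and $e(x)\le2EX$. Also $D(x)\le Q(3/4)$ for all such $x$, with probability tending to one. Hence $e(x)$, $e_n(x)$ and $D(x)$ are all $O_p(\sigma(x))$, uniformly on $[0,x_n]$.

*Step 3: passage to uniform spacings.* Let $2\le j\le n-1$. By the mean value theorem,

$$\operatorname{logit}w_j-\operatorname{logit}w_j^0=\log Q'(u')-\log Q'(u'')$$

for some $u',u''\in[u_{j-1},u_{j+1}]$. By A3, the absolute value of this difference is at most $K(\operatorname{logit}u_{j+1}-\operatorname{logit}u_{j-1})$. The expectation of this bound is

$$K\Big(\frac1{j-1}+\frac1j+\frac1{n-j}+\frac1{n-j+1}\Big).$$

Thus $E|w_j-w_j^0|\le C\{1/j+1/(n-j)\}$, and this holds trivially for $j=1$ as well. Consequently $\sum_{j<n}|w_j-w_j^0|(n-j)^{-0.1}$ has bounded expectation. By (3.4),

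$$M_k-M_k^0=O_p\big((n-k)^{-1.9}\big)\quad\text{uniformly in }k\le n-1.\tag{3.8}$$

*Step 4: removal of the random index.* For $i<i'\le n-1$ and $d=n-i'$, Hoeffding's inequality gives

$$P\big(|M_{i'}^0-M_i^0|>\lambda d^{-1.9}(i'-i)^{1/2}\big)\le4\exp(-\lambda^2d^{0.2}/8).$$

For each $d$ there are at most $d$ pairs with $n-i\le2d$. A union bound shows that, uniformly over all such pairs,

$$M_{i'}^0-M_i^0=O_p\big((n-i')^{-1.9}(i'-i)^{1/2}\big).\tag{3.9}$$

Summing over dyadic blocks gives $M_i^0=O_p((n-i)^{-1.4})$ uniformly in $i$.

Write $y=nS(u)$. From (3.6), (3.8) and (3.9), uniformly for $u\le x_n$,

$$N(u)M(u)-yM^0_{\lfloor nF(u)\rfloor}=O_p\big(y^{-0.9}+y^{0.6-1.4}+y^{1-1.9+0.3}\big)=O_p(y^{-0.6}).$$

Interchanging summation and integration gives

$$\int_0^xnS(u)M^0_{\lfloor nF(u)\rfloor}\,du=V_n(x)-nS(x)e(x)M^0_{\lfloor nF(x)\rfloor}.$$

The last term is at most $e(x)$ in absolute value. By (3.3) and Step 2, it now suffices to prove that $\int_0^{x_n}(nS)^{-0.6}du=o(v_n)$.

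*Step 5: the remainder.* We have $du=dm-de$ and $dm=(e/S)\,dF$. Integration by parts and the Cauchy–Schwarz inequality give

$$\int_0^{x_n}S^{-0.6}\,du\le e(0)+1.6\int_0^{x_n}eS^{-1.6}\,dF\le e(0)+C\sqrt n\,v_nS(x_n)^{-0.1}.$$

Multiplying by $n^{-0.6}$ gives the bound $e(0)n^{-0.6}+Cv_nr_n^{-0.1}$. This is $o(v_n)$, because $v_n\ge cn^{-1/2}$. □

**LEMMA 3.4** Under A1 and A3, $\sup_{x\le x_n}|V_n(x)|=O_p(v_n)$. Moreover, $P\{V_n(x_n)>cv_n\}\ge c$ for some $c>0$ and all large $n$.

**PROOF** Put $\phi(u)=(1-u)e(Q(u))$, which is nonincreasing. Then

$$v_n^2=\frac1n\int_0^{F(x_n)}\frac{\phi^2(u)}{(1-u)^4}\,du,\qquad \tau_n^2:=\sum_{1\le j\le nF(x_n)}\frac{e^2(Q(j/n))}{(n-j)^2}=\frac1{n^2}\sum_{1\le j\le nF(x_n)}\frac{\phi^2(j/n)}{(1-j/n)^4}.$$

Comparing each summand with the integral over the two adjacent cells gives $\tau_n^2\le16v_n^2$ and $v_n^2\le16\tau_n^2+O(n^{-2})$. Since $v_n^2\ge c/n$, we have $\tau_n\asymp v_n$. The $j$th term of $V_n$ is bounded by $e(Q(j/n))/(n-j)$. Doob's inequality therefore proves the first claim, and Hoeffding's inequality gives $EV_n^4(x_n)\le Cv_n^4$.

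For a lower bound on the variance, regard $\xi_j$ as a function of $(Z_j,Z_{j+1})$. Its interaction term in the Hoeffding decomposition is

$$\tilde\xi_j=\xi_j-E(\xi_j\mid Z_j)-E(\xi_j\mid Z_{j+1}).$$

These terms are orthogonal to one another and to every square integrable function of a single $Z_i$. Hence

$$EV_n^2(x_n)\ge\sum_{1\le j\le nF(x_n)}(n-j)^2e^2(Q(j/n))\,E\tilde\xi_j^2.$$

Now $(n-j)^2\xi_j=\tfrac12-w_j^0+O(1/(n-j))$, with a deterministic error bound. The function $z/(z+z')$ is not a sum of a function of $z$ and a function of $z'$, so its interaction term is nonzero. Since $n-j\ge r_n\to\infty$, we obtain $E\tilde\xi_j^2\ge c(n-j)^{-4}$. Thus $EV_n^2(x_n)\ge cv_n^2$.

By Hölder's inequality and the fourth moment bound, $E|V_n(x_n)|\ge cv_n$. As $V_n(x_n)$ has mean zero, its positive part also has expectation at least a constant times $v_n$. The Paley–Zygmund inequality proves the second claim. □

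**PROOF OF THEOREM 2.1** By (3.2) and the bounds in Lemma 3.1,

$$N|\hat e-e_n|\le6.4\,e_n(x)+6.4\exp(2)\,x.$$

This proves (i). Under A1, $X_{(n)}/\sqrt n\to0$ almost surely. It therefore suffices to prove (ii) for

$$n^{-1/2}N(x)\{e_n(x)-e(x)\}=n^{-1/2}\sum_{i=1}^ng_x(X_i),\qquad g_x(y)=\{y-m(x)\}I(y>x).$$

The $g_x$ have mean zero and are right-continuous in $x$. They form a VC-subgraph class, since their subgraphs are obtained from a fixed number of half-planes by Boolean operations. Because $m$ is nondecreasing, $m(y)$ is an envelope. Hardy's inequality, applied to $m(Q(u))=(1-u)^{-1}\int_u^1Q$, gives $Em^2(X)\le4EX^2$.

A pointwise measurable VC-subgraph class with a square integrable envelope is Donsker (van der Vaart and Wellner, 1996, Theorems 2.5.2 and 2.6.7). Finally, $Eg_x(X)g_y(X)=U(y)$ for $x\le y$, which is the covariance of $\mathbb B(U(\cdot))$. □

**PROOF OF THEOREM 2.2** By (3.2) and Lemma 3.3, uniformly on $[0,x_n]$,

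$$N(\hat e-e_n)(x)=\exp(\Delta(x))\{X_{(1)}/3+V_n(x)+o_p(v_n)\}+O_p(\sigma(x)),\tag{3.10}$$

and $\Delta\to0$ uniformly in probability. For each $\lambda>1$, A3 gives $Q'(\lambda u)\le C_\lambda Q'(u)$ for small $u$. Integrating, we get $Q(\lambda u)\le\lambda C_\lambda Q(u)$ for small $u$, with $C_\lambda\ge1$. Since $nu_1=O_p(1)$, it follows that $X_{(1)}=O_p(b_n)$.

*(a) implies (b).* For $x\le x_n$ we have $\sigma(x)\sqrt{nS(x)}=\sqrt{nU(x)}\ge s_n$. By (3.10) and Lemma 3.4, the supremum in (b) is

$$O_p\big((b_n+v_n)/s_n+r_n^{-1/2}\big).$$

Clearly (b) implies (c).

*(c) implies (a).* By (c) and (3.10),

$$X_{(1)}/3+V_n(x_n)=o_p(s_n+v_n).$$

If (a) fails, the right side is $o_p(b_n+v_n)$ along a subsequence. Along a further subsequence, either $b_n=O(v_n)$ or $v_n=o(b_n)$. The first case contradicts Lemma 3.4, because $X_{(1)}\ge0$. The second gives $X_{(1)}=o_p(b_n)$, which contradicts $P(X_{(1)}>b_n)=(1-1/n)^n\ge1/4$.

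*(c) and (d) are equivalent under A4.* Write the statistic in (d) as $\zeta_n+\eta_n$, where

$$\zeta_n=\sqrt{r_n}\,\{e_n(x_n)-e(x_n)\}/\sigma(x_n)$$

and $\eta_n$ is the statistic in (c). Let $\mathcal F_n$ be generated by the observations not exceeding $x_n$. Given $\mathcal F_n$, the other observations form a sample of size $N(x_n)$ from $P(\cdot\mid X>x_n)$. By A4 and Lindeberg's theorem,

$$E\{\exp(i\theta\zeta_n)\mid\mathcal F_n\}\xrightarrow{p}\exp(-\theta^2/2).$$

Thus (c) implies (d).

Conversely, (d) makes $\eta_n$ tight. By (3.2) and Lemma 3.3, $H(x_n)/s_n$ is then tight, and $\eta_n=H(x_n)/s_n+o_p(1)$. Put $k=n-N(x_n)$. Step 2 of Lemma 3.3 gives $x_n-X_{(k-1)}=O_p(\sigma(x_n))$. Since $H$ is Lipschitz,

$$\eta_n=\eta_n'+o_p(1),\qquad \eta_n'=H(X_{(k-1)})/s_n.$$

The variable $\eta_n'$ depends only on $X_{(1)},\dots,X_{(k)}$, so it is $\mathcal F_n$-measurable. Therefore

$$E\exp\{i\theta(\zeta_n+\eta_n)\}=\exp(-\theta^2/2)\,E\exp(i\theta\eta_n')+o(1).$$

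By (d), $E\exp(i\theta\eta_n')\to1$ for every $\theta$. This gives (c). □

**PROOF OF THEOREM 2.3** Write $e=e(x)$, $N=N(x)$, $k=n-N$, $\alpha=\alpha(x)$ and $\beta=\exp(\Delta(x))H(x)$. By Lemma 3.1, $\alpha$ and $\beta$ are bounded by constants.

*Step 1: the limit law.* The points $nF'(x)(X_i-x)$ converge to a unit Poisson process on the line. Hence

$$nF'(x)\big(D_k,\;x-X_{(k)},\;X_{(k+1)}-x,\;D_{k+2}\big)\xrightarrow{d}(Z_1,Z_2,Z_3,Z_4).$$

By (3.1), $N\rho(x)\to W$ jointly with this convergence. By Lemma 3.2, $\alpha=N\rho(x)+o_p(1)$.

We also have $X_{(1)}\to a$, $D(x)\to0$ and $N/n\to S(x)$ in probability. Thus (3.3) and Lemma 3.2 give $\beta\xrightarrow{p}a/3$. Since $e_n(x)\xrightarrow{p}e$, (2.2) follows from (3.2).

*Step 2: an exceptional event.* Choose $\delta>0$ with $x+\delta<T_F$. Let $A_n$ be the event that $N\ge nS(x)/2$ and that $(x,x+\delta]$ contains at least two observations. Then $P(A_n^c)$ is exponentially small.

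By (2.1), both estimators are bounded in absolute value by $49X_{(n)}$. If $A_n$ fails, then one of its two requirements also fails for $X_2,\dots,X_n$ alone. Consequently

$$E(X_{(n)}^2;A_n^c)\le nE(X_1^2;A_n^c)\le CnE(X^2)\exp(-cn).$$

So $A_n^c$ contributes $o(n^{-2})$ to both mean squared errors.

*Step 3: conditioning.* On $A_n$, put $y_1=X_{(k+1)}$ and $y_2=X_{(k+2)}$. Let $\mathcal G$ be generated by $N$ and $X_{(1)},\dots,X_{(k+2)}$. Then $A_n$, $\alpha$ and $\beta$ are $\mathcal G$-measurable. Given $\mathcal G$, the remaining $N-2$ observations form a sample from $P(\cdot\mid X>y_2)$. With $Y=e_n(x)-e$, we obtain

$$\begin{aligned}\mu_n&:=E(NY\mid\mathcal G)=y_1+y_2-2m(x)+(N-2)\{m(y_2)-m(x)\},\\ \nu_n&:=E(NY^2\mid\mathcal G)=\frac{N-2}N\,\sigma^2(y_2)+\frac{\mu_n^2}N.\end{aligned}$$

Let $G=\{F(y_2)-F(x)\}/S(x)$. Then

$$m(y_2)-m(x)=\frac1{S(x)}\int_x^{y_2}\{m(y_2)-u\}\,dF(u)=G\{e+o_p(1)\},$$

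and on $A_n$ this quantity is at most $CG$. Jointly with Step 1, $NG\to Z_3+Z_4$. It follows that

$$\mu_n\xrightarrow{d}e\,(Z_3+Z_4-2),\qquad \nu_n\xrightarrow{p}\sigma^2(x).$$

Put $\gamma=\alpha e+\beta$. By (3.2), $\hat e(x)-e=Y+(\gamma+\alpha Y)/N$. Therefore

$$N^2E\big[\{\hat e(x)-e\}^2-Y^2\mid\mathcal G\big]=\gamma^2+2\gamma\mu_n\Big(1+\frac\alpha N\Big)+\Big(2\alpha+\frac{\alpha^2}N\Big)\nu_n.\tag{3.11}$$

On $A_n$, the ratio $n/N$ is bounded and the right side of (3.11) is at most $C(1+NG)^2$ in absolute value. Given $N\ge2$, the variable $G$ has the Beta$(2,N-1)$ law, so $NG$ has bounded moments of every order. We may thus pass to the limit in expectation.

By symmetry, $EW=0$. Hence

$$n^2S^2(x)\big[E\{\hat e(x)-e\}^2-EY^2\big]\to\frac{a^2}9+e^2\big[EW^2+2E\{(Z_3+Z_4)W\}\big].\tag{3.12}$$

*Step 4: the constant.* Put

$$s=Z_2+Z_3,\qquad t=\frac{Z_2}s,\qquad p=\frac s{s+Z_4},\qquad q=\frac s{s+Z_1}.$$

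Then $W=t^2p-(1-t)^2q$, where $t$ is uniform and independent of $(s,Z_1,Z_4)$. The variable $p$ is Beta$(2,1)$ and independent of the Gamma$(3)$ variable $s+Z_4$. Thus

$$Ep=\tfrac23,\qquad Ep^2=\tfrac12,\qquad E(sp)=\tfrac32,\qquad E(Z_4p)=\tfrac12.$$

The first three identities also hold for $q$, and $q$ is independent of $Z_4$. Therefore

$$E(Z_3W)=\Big(\frac1{12}-\frac14\Big)\frac32=-\frac14,\qquad E(Z_4W)=\frac13\Big(\frac12-\frac23\Big)=-\frac1{18}.$$

The pair $(p,q)$ has density $6p^2q^2\{1-(1-p)(1-q)\}^{-4}$ on the unit square. Expanding in powers of $(1-p)(1-q)$ and using partial fractions, we get

$$E(pq)=36\sum_{j=4}^\infty\frac1{(j-3)(j-2)(j-1)j^2}=\frac{31}3-\pi^2.$$

Hence

$$EW^2=\frac15-\frac{E(pq)}{15}=\frac{\pi^2}{15}-\frac{22}{45}.$$

The bracket on the right of (3.12) equals $\pi^2/15-22/45-11/18=-\kappa$. This proves (2.3). □

**PROOF OF COROLLARY 2.4** Since $N/(n\hat S)=\exp(\Delta)$, identity (3.2) holds for $\hat e^*$ with $H-X_{(1)}/3$ in place of $H$. This deletes $X_{(1)}/3$ from (3.10), and it changes the limit of $\beta$ to $0$. The variable $X_{(1)}$ has the measurability required in both conditioning arguments, and it is bounded on $A_n$. Also $|\hat e^*|\le CX_{(n)}$. The two preceding proofs therefore apply with these changes. □

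## 4. Examples and Comparison with Simulations

**The range of asymptotic normality.** Each distribution below satisfies A1–A4. Recall that $r_n\to\infty$ is the expected number of observations beyond $x_n$.

1. For Weibull and gamma distributions, $e$ and $\sigma$ are comparable in the tail to a fixed power of $\log(1/S)$. Thus $v_n^2\asymp\sigma^2(x_n)/r_n$, while $b_n$ decays like a power of $n$. The Gaussian limit (d) holds for every admissible sequence $x_n$.

2. For the uniform distribution on $(0,1)$, $b_n=1/n$, $v_n^2\asymp1/n$ and $s_n^2\asymp r_n^3/n^2$. So (d) holds if and only if $r_n/n^{1/3}\to\infty$.

3. For the density $2(1-x)$ on $(0,1)$, $b_n\asymp1/n$, $v_n^2\asymp n^{-1}\log(n/r_n)$ and $s_n^2\asymp r_n^2/n$. So (d) holds if and only if $r_n/\sqrt{\log n}\to\infty$.

4. For $S(x)=\exp\{-(x-1)^2\}$, $x\ge1$, we have $b_n\to1$, $v_n=o(s_n)$ and $s_n^2\asymp r_n/\log(n/r_n)$. So (d) holds if and only if $r_n/\log n\to\infty$. The corrected estimator $\hat e^*$ needs only $r_n\to\infty$.

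**The ratio of mean squared errors.** The MSE of $e_n(x)$ is asymptotic to $\sigma^2(x)/\{nS(x)\}$. Under the assumptions of Theorem 2.3,

$$\frac{\text{MSE of }e_n(x)}{\text{MSE of }\hat e(x)}=1+\frac{\kappa e^2(x)-a^2/9}{nS(x)\sigma^2(x)}+o(n^{-1}).\tag{4.1}$$

Table 4.1 sets (4.1), without its remainder, beside the ratios that Na, Kim and Park (1999) report for $n=100$ and 1000 replications.

**Table 4.1.** Ratio of MSE for $n=100$.

| $F(x)$ | .1 | .3 | .5 | .7 | .9 |
|---|---|---|---|---|---|
| Exponential, formula (4.1) | 1.005 | 1.006 | 1.009 | 1.015 | 1.044 |
| Exponential, reported | 1.000 | 1.014 | 1.010 | 1.018 | 1.069 |
| Gamma with shape 2, formula (4.1) | 1.007 | 1.008 | 1.010 | 1.016 | 1.047 |
| Gamma with shape 2, reported | 1.003 | 1.005 | 1.013 | 1.027 | 1.112 |

The formula reproduces the order of the reported gains and their growth with age. It is least accurate at the last decile, where only ten observations are expected to remain.

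The gain is not universal. If $X-2$ is standard exponential, then $a^2/9=4/9>\kappa$. At every fixed $x>2$, the MSE of $\hat e(x)$ then exceeds that of $e_n(x)$ for large $n$, whereas $\hat e^*(x)$ improves on both.
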